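\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\usepackage[round]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\RR}{\mathbb R}
\newcommand{\XX}{\mathbb X}
\newcommand{\cC}{\mathcal C}
\newcommand{\cN}{\mathcal N}
\newcommand{\cV}{\mathcal V}
\newcommand{\Lb}{\overline{\mathcal L}_2}
\newcommand{\Ks}{K^\star}
\newcommand{\ep}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\sU}{\mathsf U}
\newcommand{\sB}{\mathsf B}
\newcommand{\sv}{\mathsf v}

\begin{document}

\begin{center}
{\bf\LARGE On the Limits of Over-Specification in Bayesian\\[4pt] Softmax-Gated Mixtures of Experts}

\vspace{.2in}
Claude. Autonomous unpublished manuscript
\end{center}

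\begin{abstract}
Mixture-of-experts models are often fitted with more experts than the data require. Current theory suggests that, for strongly identifiable experts, the duplicated parameters are then learned at rate $n^{-1/4}$, however large the surplus. We determine how far this holds for the posterior of a softmax-gated Gaussian model with $K$ fitted experts, $\Ks\ge2$ true experts and $d$ covariates. First, for a class of experts that includes probit and GELU units, the gates contract at rate $n^{-1/4}$ if and only if $K<(3d+7)\Ks/2-(d+1)$. This range extends well past $K=2\Ks$, where identifiability is lost. Second, for $d=1$ we find the behavior at every $K$: the exact rate descends the staircase $n^{-1/4},n^{-1/6},n^{-1/8},\dots$ at explicit thresholds. Finally, for sigmoid experts, a wide enough prior on the gates and $K/\Ks$ above a constant, the posterior is inconsistent in Voronoi loss. The experts themselves are then learned at a rate whose exponent tends to $1/8$ as $K$ grows.
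\end{abstract}

\section{Introduction}

A mixture-of-experts (MoE) model \citep{jacobs} describes a response through several regression models, weighted by a gate that depends on the input. The number of experts behind the data is rarely known, so one usually fits a generous number. The statistical price of the surplus is therefore a basic question about these models.

\citet{bnhr} recently studied this question for Bayesian models with softmax gates and Gaussian experts. Their Theorem~5 concerns second-order strongly identifiable experts, for which their example is the sigmoid unit. It asserts that the Hellinger distance dominates a Voronoi loss $\mathcal L_2$ for any number of fitted experts. Duplicated gates and experts would then be learned at rate $(\log n/n)^{1/4}$ by every procedure that estimates the density at rate $(\log n/n)^{1/2}$.

An inequality of this kind cannot hold once $K\ge2\Ks$. Duplicate every true expert, and shift the gating slopes of all the copies by the same vector $u$. The numerator and denominator of the softmax are both multiplied by $1+e^{u^\top x}$, so the density does not change. \citet{zhang} exhibited this \emph{synchronized replication} for closely related losses. It leaves the Bayesian question open, since the replicas have prior probability zero. A posterior weighs a configuration by the volume of well-fitting parameters around it, and may ignore the worst configurations entirely.

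In this paper we compute these volumes, and obtain lower as well as upper bounds for the posterior with a fixed number $K$ of experts. Nothing happens at $K=2\Ks$. For \emph{non-resonant} experts, the rate $n^{-1/4}$ is exact, with no logarithm, until $K$ reaches
\begin{equation}\label{eq:Kc}
K_c:=\frac{3d+7}{2}\,\Ks-(d+1),
\end{equation}
and it fails from there on (Theorem~\ref{thm:threshold}). With one covariate we determine all the later rates (Theorem~\ref{thm:stair}). Sigmoid experts can behave much worse. A particular fivefold replication of the gates cancels the squared derivative of the sigmoid, which gives every surplus expert more room to move. For large $K$, the posterior therefore keeps its gates a fixed distance from the truth (Theorem~\ref{thm:sigmoid}).

The prior of \citet{bnhr} also randomizes the number of experts $\kappa$. We study the posterior given $\kappa=K>\Ks$, which is where the quadratic terms of $\mathcal L_2$ matter. It is also the target whenever a model of a given size is fitted. Our results do not contradict their unconditional contraction statement, because that posterior can move its mass to $\kappa=\Ks$.

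\paragraph{Plan of the article.} Section~\ref{sec:lit} reviews earlier work, and Section~\ref{sec:setup} introduces the model and the notion of resonance. Section~\ref{sec:density} describes the Hellinger geometry and reduces posterior statements to volume estimates. Section~\ref{sec:param} contains the main theorems, Section~\ref{sec:selection} gives the resulting marginal likelihoods, and Section~\ref{sec:discussion} concludes. All proofs are in Appendix~\ref{app}.

\section{Related literature}\label{sec:lit}

Voronoi losses were introduced by \citet{manole} and adapted to softmax gating by \citet{nnh}. Strong identifiability of experts was used for least squares by \citet{nhr}, and for posteriors by \citet{bnhr}. For linear experts, \citet{nnh} related slow rates to a polynomial system that descends from the heat-equation cancellations of \citet{honguyen}. \citet{zhang} determined the order of that system and gave the replication example above. These arguments, like the moment-matching minimax bounds of \citet{heinrich}, concern the worst parameter compatible with a given density error. They give no lower bound for the posterior at a fixed truth. In ordinary strongly identifiable mixtures, the pointwise scale $n^{-1/4}$ does not depend on the fitted order, and \citet{le} obtain a limit law for the maximum likelihood estimator at that scale.

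Our approach is closer to that of \citet{rousseau}, who compare prior masses to decide whether an overfitted mixture empties or merges its extra components. \citet{castillo} uses such comparisons to bound posterior rates from below. The link between volumes and marginal likelihoods is central to singular learning theory \citep{watanabe}, where related Vandermonde-type singularities were studied by \citet{aoyagi}. Removing logarithms through local entropy goes back to \citet{ggv}; see \citet{gassiat} for mixtures. The feature specific to softmax gating is that the gates attached to different true experts need only agree with \emph{one another}, rather than with a fixed target.

\section{Formal setup and identifiability}\label{sec:setup}

The covariate is uniform on $\XX=[-1,1]^d$, with $d\ge1$, and the response has conditional density
\[
f_G(y\mid x)=\sum_{i=1}^K\frac{\exp(\alpha_{0i}+x^\top\alpha_{1i})}{\sum_{l=1}^K\exp(\alpha_{0l}+x^\top\alpha_{1l})}\,\cN\big(y\mid\varphi(x^\top\beta_i),\sigma_i^2\big).
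\]
We write $\omega_i=(\alpha_{1i},\beta_i,\sigma_i^2)$ and $G=(\alpha_{0i},\omega_i)_{i\le K}\in\Theta^K$, and we call the $K$ components of $G$ its atoms. The joint density is $g_G$. The data are $n$ independent draws from $g_{G^\star}$, where $G^\star$ has $\Ks\le K$ atoms. We abbreviate the Hellinger distance $d_H(g_G,g_{G^\star})$ to $d_H$, and the Kullback--Leibler divergence $\KL(g_{G^\star},g_G)$ to $\KL$. Constants, including those in $\lesssim$ and $\asymp$, may depend on $G^\star,\varphi,\Theta,K$ and the prior $\Pi$.

Sets $U_n$ are \emph{negligible} if their posterior mass tends to zero in probability. The posterior \emph{concentrates} on $U_n$ if the complements are negligible. A function $T(G)$ has \emph{exact order} $r_n$ if the posterior concentrates on $\{r_n/M_n\le T\le M_nr_n\}$ for every $M_n\to\infty$. We write $Z_n\asymp_Pz_n$ if $Z_n/z_n$ and $z_n/Z_n$ are bounded in probability.

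\subsection{Losses for parameter estimation}

Let $\cC'_j$ contain the indices $i$ for which $\omega_j^\star$ is the true atom nearest to $\omega_i$. Up to constant factors, the loss of \citet{bnhr} is
\[
\mathcal L_2(G,G^\star)=\sum_j\Big|\sum_{i\in\cC_j'}e^{\alpha_{0i}}-e^{\alpha_{0j}^\star}\Big|+\sum_j\sum_{i\in\cC_j'}e^{\alpha_{0i}}\|\omega_i-\omega_j^\star\|^{\min(|\cC_j'|,2)}.
\]
A common translation of all the gating parameters leaves the density unchanged. Following \citet{nnh}, we use the infimum $\Lb(G)$ of $\mathcal L_2$ over all such translates of $G^\star$. Lower bounds for $\Lb$ also apply to $\mathcal L_2$.

It is convenient to group atoms by their experts alone. The \emph{cell} $\cC_j$ contains the indices $i$ for which $(\beta_j^\star,\sigma_j^{\star2})$ is the true pair nearest to $(\beta_i,\sigma_i^2)$, with ties going to the smallest $j$. For $i\in\cC_j$, put
\[
w_i=e^{\alpha_{0i}-\alpha_{0j}^\star},\qquad u_i=\alpha_{1i}-\alpha_{1j}^\star,\qquad b_i=\beta_i-\beta_j^\star,\qquad v_i=\sigma_i^2-\sigma_j^{\star2}.
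\]
We measure the spread of the gates and the errors of the experts by
\[
\Delta_\alpha=\max_j\max_{i,i'\in\cC_j}\|\alpha_{1i}-\alpha_{1i'}\|,\qquad\Delta_\beta=\max_i\|b_i\|,\qquad\Delta_\sigma=\max_i|v_i|.
\]

\subsection{Basic assumptions and resonance}

The following two assumptions hold throughout.

\begin{assumption}\label{a:truth}
The function $\varphi$ is real analytic on $\RR$, and $\varphi'(0)\ne0$. We have $\Ks\ge2$, and the pairs $(\beta_j^\star,\sigma_j^{\star2})$ are distinct.
\end{assumption}

\begin{assumption}\label{a:prior}
The set $\Theta=A\times\Omega$ is a compact box on which the variance is positive. Each $\omega_j^\star$ is interior to $\Omega$, and $A$ contains the points $\alpha_{0j}^\star\pm\log(4K)$. The prior has a Lebesgue density on $\Theta^K$ that is bounded away from zero and infinity.
\end{assumption}

The condition on $A$ leaves room to split a true expert into $K$ copies. We write $\Omega_1$ for the box of allowed gating slopes.

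An \emph{exponential polynomial} is a finite sum $\sum_lp_l(x)e^{t_l^\top x}$, where the $p_l$ are nonzero real polynomials and the \emph{frequencies} $t_l\in\RR^d$ are distinct. The empty sum is allowed.

\begin{definition}
The \emph{resonance width} $s^\star\in[0,\infty]$ is the infimum of the diameters of the sets $T\subset\RR^d$ with the following property. For some $j$, there are exponential polynomials $P$ and $Q\ne0$ with frequencies in $T$ such that
\[
\varphi'(x^\top\beta_j^\star)^2\,Q(x)=P(x)\qquad\text{on }\XX.
\]
The model is \emph{non-resonant} if the diameter of $\Omega_1$ is less than $s^\star$.
\end{definition}

\begin{example}
Let $\Phi$ be the normal distribution function, and let all $\beta_j^\star$ be nonzero. For the probit unit $\varphi=\Phi$ and the GELU unit $\varphi(z)=z\Phi(z)$, we have $s^\star=\infty$. Indeed, the identity would extend analytically to $\RR^d$. Take a ray on which $Q\not\equiv0$ and $x^\top\beta_j^\star\to-\infty$. Along it, $P$ would be a nonzero exponential polynomial that decays faster than every exponential, which is impossible.
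\end{example}

\begin{example}
For the sigmoid $\varphi(z)=e^z/(1+e^z)$,
\begin{equation}\label{eq:h}
\frac1{\varphi'(z)^2}=h(z):=\sum_{k=-2}^2h_ke^{kz},\qquad(h_{-2},\dots,h_2)=(1,4,6,4,1).
\end{equation}
The identity reads $Q(x)=h(x^\top\beta_j^\star)P(x)$. Let $t_+$ and $t_-$ be frequencies of $P$ that maximize and minimize $t^\top\beta_j^\star$. Then $t_\pm\pm2\beta_j^\star$ are frequencies of $Q$. Together with the choice $P=1$, this gives $s^\star=4\min_j\|\beta_j^\star\|$.
\end{example}

\section{Density estimation}\label{sec:density}

We first identify what the density reveals about the parameters. Define
\[
W_j(x)=\sum_{i\in\cC_j}w_ie^{u_i^\top x},\qquad B_j(x)=\sum_{i\in\cC_j}w_ie^{u_i^\top x}\,b_i^\top x,\qquad V_j(x)=\sum_{i\in\cC_j}w_ie^{u_i^\top x}\,v_i.
\]
With $[f]:=\max_{|\gamma|\le3K}|\partial^\gamma f(0)|$, let
\[
D(G)=\sum_j\big([W_j-W_1]+[B_j]+[V_j]\big)+\Delta_\beta^2+\Delta_\sigma^2.
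\]

\begin{proposition}\label{p:geom}
The following bounds hold on $\Theta^K$.
\begin{enumerate}
\item[(a)] $d_H\lesssim D$. Moreover, $\KL\lesssim D^2$ when $D$ is small enough.
\item[(b)] For each $s<s^\star$, we have $d_H\gtrsim D$ on $\{\Delta_\alpha\le s\}$.
\item[(c)] $d_H\gtrsim\Delta_\beta^4+\Delta_\sigma^2$.
\item[(d)] $\Delta_\alpha^2+\Delta_\beta^2+\Delta_\sigma^2\lesssim\Lb\lesssim D+\Delta_\alpha^2$.
\end{enumerate}
\end{proposition}

Thus $d_H\asymp D$ in a non-resonant model. The density forces the moments of the gating slopes to agree across cells, but it does not force their spread to be small. The next result shows that prior volume decides the matter. Write $L_n(G)=\prod_{i\le n}(g_G/g_{G^\star})(Y_i,X_i)$, and set
\[
Z_n=\int L_n\,d\Pi,\qquad\cV(\ep)=\Pi(D\le\ep).
\]

\begin{proposition}\label{p:post}
Let $\ep=n^{-1/2}$.
\begin{enumerate}
\item[(a)] The posterior concentrates on $\{d_H\le\ep\log n\}$. Sets $U_n$ are negligible if $\Pi(U_n)=o(\Pi(\KL\le C\ep^2))$ for some $C$.
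\item[(b)] In a non-resonant model, the posterior concentrates on $\{D\le M_n\ep\}$ for every $M_n\to\infty$, and $Z_n\asymp_P\cV(\ep)\asymp\cV(M\ep)$ for each fixed $M>0$. If the ratio $\Pi(U_n\cap\{D\le M\ep\})/\cV(\ep)$ tends to zero for every $M$, then the sets $U_n$ are negligible. If it is bounded away from zero for some $M$, then their posterior mass is $\asymp_P1$.
\end{enumerate}
\end{proposition}

\section{Parameter and expert estimation}\label{sec:param}

\subsection{Non-resonant setting}

Our first theorem locates the end of the $n^{-1/4}$ regime in every dimension.

\begin{theorem}\label{thm:threshold}
Suppose that the model is non-resonant and $K>\Ks$. For every $M_n\to\infty$, the posterior concentrates on $\{\Delta_\beta+\Delta_\sigma\le M_nn^{-1/4}\}$. With $K_c$ as in \eqref{eq:Kc}, the following also hold.
\begin{enumerate}
\item[(a)] If $K<K_c$, then each of $\Delta_\alpha,\Delta_\beta,\Delta_\sigma$ has exact order $n^{-1/4}$, and $\Lb$ has exact order $n^{-1/2}$.
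\item[(b)] If $K=K_c$, the posterior concentrates on $\{\Delta_\alpha\ge n^{-1/4}(\log n)^a\}$ for every $a>0$.
\item[(c)] If $K>K_c$, the posterior concentrates on $\{\Delta_\alpha\ge n^{-1/6}(\log n)^{-3}\}$.
\end{enumerate}
In particular, the posterior contracts in $\Lb$ at rate $\sqrt{\log n/n}$ if and only if $K<K_c$.
\end{theorem}

The proof is in Appendix~\ref{app:threshold}. We comment on two aspects of the result.
\begin{enumerate}
\item[(i)] \emph{Contraction without identifiability.} The range $2\Ks\le K<K_c$ is never empty. There, some parameters have $d_H=0$ and $\Lb>0$, so part (a) cannot come from an inequality between these two quantities.
\item[(ii)] \emph{Origin of the threshold.} Widen the gates from the scale $n^{-1/4}$ by a factor $t\le n^{1/12}$. The available volume grows by $t^{d(K-1)}$, while the fraction of it that fits the data shrinks by $t^{d(K_c-1)}$. The proof shows that no uneven widening becomes profitable at a smaller $K$.
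\end{enumerate}

With one covariate we can follow the posterior past the threshold. For $R\ge1$, let
\[
K_R=1+(\Ks-1)\binom{R+1}2+2\Ks\binom{\lfloor R/2\rfloor+1}2.
\]
This sequence is strictly increasing, with $K_1=\Ks$ and $K_2=5\Ks-2=K_c$.

\begin{theorem}\label{thm:stair}
Suppose that the model is non-resonant, $d=1$ and $R\ge2$.
\begin{enumerate}
\item[(a)] If $K_{R-1}<K<K_R$, then $\Delta_\alpha$ has exact order $n^{-1/(2R)}$, and $\Lb$ has exact order $n^{-1/R}$.
\item[(b)] If $K=K_R$, the posterior concentrates on $\{n^{-1/(2R)}\le\Delta_\alpha\le n^{-1/(2R+2)}\}$. Whenever $1/(2R+2)\le a<b\le1/(2R)$, the posterior mass of $\{n^{-b}\le\Delta_\alpha\le n^{-a}\}$ is $\asymp_P1$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:stair}, and Table~\ref{tab} lists the first steps. The posterior is consistent for every $K$, but the exponent of $\Delta_\alpha$ is asymptotic to $\frac14\sqrt{(3\Ks-2)/K}$ as $K\to\infty$. At each threshold, the posterior spreads over a whole interval of exponents.

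\begin{table}[h]
\centering
\begin{tabular}{lccccc}
\toprule
Fitted experts $K$&3--7&9--10&12--22&24--27&29--45\\
\midrule
Exact order of $\Delta_\alpha$&$n^{-1/4}$&$n^{-1/6}$&$n^{-1/8}$&$n^{-1/10}$&$n^{-1/12}$\\
\bottomrule
\end{tabular}
\caption{The staircase for $d=1$ and $\Ks=2$. The thresholds are $8,11,23,28,46,\dots$}\label{tab}
\end{table}

\subsection{Resonant setting}

So far the experts have kept the rate $n^{-1/4}$, and the gates have only slowed down. Resonance can take away both the expert rate and consistency.

\begin{theorem}\label{thm:sigmoid}
Let $\varphi$ be the sigmoid. Suppose that, for every $j$, we have $\beta_j^\star\ne0$ and the points $\alpha_{1j}^\star\pm2\beta_1^\star$ are interior to $\Omega_1$. For each $\eta\in(0,1/8)$ there is a constant $C(d,\eta)$, depending on nothing else, with the following property. If $K>C(d,\eta)\Ks$, then for every $s<4\min_j\|\beta_j^\star\|$ the posterior concentrates on
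\[
\big\{\Delta_\alpha>s\big\}\cap\big\{n^{-1/8-\eta}\le\Delta_\beta\le n^{-1/8}\log n\big\}.
\]
In particular, it concentrates on $\{\Lb\ge c\}$ for some constant $c>0$.
\end{theorem}

The proof is in Appendix~\ref{app:sigmoid}. The theorem has two further consequences.
\begin{enumerate}
\item[(i)] \emph{The best expert exponent valid for all $K$ is $1/8$.} The set of experts is identifiable for every $K$. By Propositions~\ref{p:geom}(c) and~\ref{p:post}(a), it is always learned at rate $n^{-1/8}\log n$. Theorem~\ref{thm:sigmoid} shows that strong identifiability does not improve this exponent.
\item[(ii)] \emph{Widening the prior can destroy consistency.} Take $d=1$ and two sigmoid experts with $(\alpha_0,\alpha_1,\beta,\sigma^2)=(0,1,1,1)$ and $(0,0,2,1)$. For $\Omega_1=[-1,2]$ the model is non-resonant, and the posterior is consistent in $\Lb$ for every $K>2$. For $\Omega_1=[-3,4]$ it is inconsistent for all large $K$.
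\end{enumerate}

\section{Model selection}\label{sec:selection}

The same volume estimates give the marginal likelihood up to a bounded factor.

\begin{corollary}\label{cor}
Suppose that the model is non-resonant, and let $p^\star=(2\Ks-1)(d+1)$. If $\Ks\le K<K_c$, then
\[
Z_n\asymp_Pn^{-p^\star/2-(K-\Ks)(2d+1)/4}.
\]
If $d=1$ and $K_{R-1}<K\le K_R$, then $Z_n\asymp_Pn^{-\lambda}(\log n)^{\mathbf 1\{K=K_R\}}$, where
\[
2\lambda=K+\frac{(\Ks-1)(R+1)}2+\frac{K-1+\Ks\lfloor(R+1)^2/4\rfloor}{R}.
\]
\end{corollary}

In these ranges, the Bayes factor of $K>\Ks$ against $\Ks$ decays polynomially. This holds at every truth that meets our assumptions, with no exceptional set of the kind left by Doob's theorem.

\section{Discussion}\label{sec:discussion}

We have determined the number of experts at which the posterior of a non-resonant model leaves the $n^{-1/4}$ regime, described all later regimes for one covariate, and shown that sigmoid experts can make the posterior inconsistent.

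\subsection{Implications}

Strong identifiability does not by itself make over-specification safe. The number of fitted experts and the range of the gating slopes also matter. In a non-resonant model, the total gate of each cell is still learned at the parametric rate, and only its division among the copies is affected. Under resonance, the individual experts degrade as well. The density is estimated at a nearly parametric rate in both cases, so a good predictive fit does not rule out either effect.

\subsection{Future directions}

For $d\ge2$ and $K\ge K_c$, we give only lower bounds on the gate error, and the exact rates remain open. The constant $C(d,\eta)$ in Theorem~\ref{thm:sigmoid} is explicit but very large, and we have not located the smallest $K$ at which consistency fails. Finally, like \citet{bnhr}, we keep the gating biases in a compact set. Priors that let weights vanish add the competing option of emptying experts.

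\appendix
\begin{center}{\bf\LARGE Appendix}\end{center}

\section{Proofs}\label{app}

Throughout, $J=\Ks$ and $m_j=|\cC_j|$, and $\ep$ is small. There are finitely many partitions into cells. On each of them, $\Pi$ is comparable to Lebesgue measure in the coordinates $(w,u,b,v)$. The $u_i$ are bounded and $w_i\asymp1$. If $D$ is small, then no cell is empty.

\subsection{Proof of Proposition~\ref{p:geom}}

\begin{lemma}\label{l:exp}
Consider functions $f=\sum_{i\le K}p_i(x)e^{u_i^\top x}$, with $\deg p_i\le2$ and the $u_i$ in a fixed bounded set. Then $\|f\|_{C^1(\XX)}\lesssim[f]$. Every sequence with $[f]$ bounded and the $u_i$ convergent has a subsequence that converges locally uniformly, together with all derivatives. The limit is an exponential polynomial whose frequencies are among the limits of the $u_i$.
\end{lemma}

\begin{proof}
For a unit vector $e\in\mathbb C^d$, the function $t\mapsto f(te)$ is annihilated by $\prod_i(d/dt-u_i^\top e)^3$. This operator is monic, has order at most $3K$ and has bounded coefficients. Gr\"onwall's inequality gives $|f(z)|\le Ce^{C\|z\|}[f]$ on $\mathbb C^d$. Cauchy's estimates and Montel's theorem yield the bound and the convergence.

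The limit is annihilated by $\prod_i(\partial_e-u_i^\top e)^3$ for every real $e$, with the limiting $u_i$. Taking the coordinate vectors for $e$ shows that it is an exponential polynomial. Taking an $e$ that separates the finitely many frequencies involved shows that each frequency is one of the $u_i$.
\end{proof}

\textbf{Step 1 -- Upper bound.} Let $\bar\sigma^2=\max_j\sigma_j^{\star2}$ and $\Psi(y)=\exp(-2y^2/(5\bar\sigma^2))$. Call $G$ \emph{near} if no cell is empty and $\Delta_\sigma\le\bar\sigma^2/10$. For variances up to $1.1\bar\sigma^2$, each derivative of a component density in $(x,y,\beta,\sigma^2)$ is $O(\Psi)$. A near $G$ has a component of variance at least $0.9\bar\sigma^2$, so $f_G\gtrsim\Psi^{3/2}$. Bounding $\KL$ by the $\chi^2$ divergence gives, for near $G$ and $G'$ (including $G^\star$),
\begin{equation}\label{eq:chi}
d_H^2(g_G,g_{G'})\le\KL(g_{G'},g_G)\lesssim\iint(f_G-f_{G'})^2\,\Psi^{-3/2}\,dy\,dx.
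\end{equation}
Let $\pi_j(x)$ and $\cN_j$ be the true gates and component densities, and put $\bar W=\sum_j\pi_jW_j\asymp1$. Then
\begin{equation}\label{eq:num}
\bar Wf_G=\sum_j\pi_j\sum_{i\in\cC_j}w_ie^{u_i^\top x}\,\cN\big(y\mid\varphi(x^\top\beta_i),\sigma_i^2\big).
\end{equation}
Write $\cN_j^{(r)}$ for the $r$th derivative in the mean, and $\varphi_j'=\varphi'(x^\top\beta_j^\star)$. A derivative in the variance equals half the second derivative in the mean. A first-order expansion in $(b_i,v_i)$ therefore gives, for near $G$,
\[
\bar W(f_G-f_{G^\star})=\sum_j\pi_j\Big\{(W_j-\bar W)\cN_j+\varphi_j'B_j\cN_j^{(1)}+\tfrac12V_j\cN_j^{(2)}\Big\}+O\big((\Delta_\beta^2+\Delta_\sigma^2)\Psi\big).
\]
The gradient of the remainder in $(x,y)$ obeys the same bound. By Lemma~\ref{l:exp},
\begin{equation}\label{eq:env}
|f_G-f_{G^\star}|+\|\nabla_{x,y}(f_G-f_{G^\star})\|\lesssim D\,\Psi.
\end{equation}
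Since $G$ is near when $D$ is small, \eqref{eq:chi} and \eqref{eq:env} prove (a).

\medskip
\textbf{Step 2 -- Density decomposition.} Put $\delta_i(x)=\varphi(x^\top\beta_i)-\varphi(x^\top\beta_j^\star)$ for $i\in\cC_j$. Define polynomials $H_r$ by $\sum_rH_r(\delta,v)z^r=e^{\delta z+vz^2/2}$, so that
\[
H_1=\delta,\qquad H_2=\tfrac12(\delta^2+v),\qquad H_4=\tfrac1{24}(\delta^4+6\delta^2v+3v^2).
\]
Expanding \eqref{eq:num} further gives, for near $G$,
\begin{equation}\label{eq:exp}
\bar W(f_G-f_{G^\star})=\sum_j\pi_j\sum_{r=0}^4c_{jr}\,\cN_j^{(r)}+O\big((\Delta_\beta+\Delta_\sigma^{1/2})^5\Psi\big).
\end{equation}
Here $c_{j0}=W_j-\bar W$, and $c_{jr}=\sum_{i\in\cC_j}w_ie^{u_i^\top x}H_r(\delta_i,v_i)$ for $r\ge1$.

Let $T=D$ in case (b), and $T=\Delta_\beta^4+\Delta_\sigma^2$ in case (c). If the claim fails, there is a sequence with $T>0$ and $\|g_G-g_{G^\star}\|_1=o(T)$. We pass to subsequences freely. Since $T$ is bounded, the parameters converge to a point with density $g_{G^\star}$.

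By Assumption~\ref{a:truth}, distinct pairs $(\beta,\sigma^2)$ give distinct Gaussians for almost every $x$. Distinct Gaussian densities and their derivatives in the mean are linearly independent. Hence the limit has the same set of experts as $G^\star$. It follows that $\Delta_\beta,\Delta_\sigma\to0$, and we may take the cells to be fixed and nonempty. The remainder in \eqref{eq:exp} is then $o(T\Psi)$ in both cases. Along a subsequence, $\int|f_G-f_{G^\star}|\,dy=o(T)$ for almost every $x$. Linear independence now gives
\begin{equation}\label{eq:small}
c_{jr}(x)=o(T)\qquad\text{for all $j$, all $r\le4$ and almost every }x.
\end{equation}

\textbf{Step 3 -- Lower bounds.} Consider (b). We have $c_{j4}=\frac18\sum_{i\in\cC_j}w_ie^{u_i^\top x}v_i^2+o(D)$, so $\Delta_\sigma^2=o(D)$. Next,
\[
2c_{j2}=V_j+(\varphi_j')^2Q_j+o(D),\qquad Q_j:=\sum_{i\in\cC_j}w_ie^{u_i^\top x}(b_i^\top x)^2.
\]
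By Lemma~\ref{l:exp}, $V_j/D$ and $Q_j/D$ converge to exponential polynomials whose frequencies lie in a common set of diameter at most $s<s^\star$. By \eqref{eq:small} and the definition of $s^\star$, both limits vanish. The Laplacian of $Q_j$ at $0$ is $2\sum_{i\in\cC_j}w_i\|b_i\|^2$, so $\Delta_\beta^2=o(D)$. Finally, $c_{j1}=\varphi_j'B_j+O(\Delta_\beta^2)$ and $c_{j0}-c_{10}=W_j-W_1$. The limits of $B_j/D$ and $(W_j-W_1)/D$ therefore vanish too. Thus $D=o(D)$, a contradiction.

For (c), put $\rho=\Delta_\beta+\Delta_\sigma^{1/2}$, so that $T\asymp\rho^4$. We may assume that $b_i/\rho\to\xi_i$ and $v_i/\rho^2\to\zeta_i$, and these limits are not all zero. Dividing $c_{jr}$ by $\rho^r$ gives, in the limit,
\[
\sum_{i\in\cC_j}w_ie^{u_i^\top x}H_r(\varphi_j'\,\xi_i^\top x,\zeta_i)=0,\qquad r=2,4.
\]
By continuity this holds on all of $\XX$. Taking $r=4$ and $x=0$ shows that all $\zeta_i=0$. Taking $r=2$ then shows that all $\xi_i=0$, a contradiction.

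\medskip
\textbf{Step 4 -- Voronoi loss.} All quantities in (d) are bounded, so in each inequality we may assume that the right side is small. If $\mathcal L_2$ is small for some translate of $G^\star$, then every $\omega_i$ is within $O(\mathcal L_2^{1/2})$ of a translated true atom. Hence $\cC_j'=\cC_j$, and the first inequality follows.

For the second, translate the true gates by $(\log W_1(0),\nabla\log W_1(0))$. In each cell, the total weight and the weighted mean of the $\omega_i$ are then within $O(D)$ of their targets. Each $\omega_i$ is within $O(D^{1/2}+\Delta_\alpha)$ of its target, so again $\cC_j'=\cC_j$, and the bound follows. \qed

\subsection{Proof of Proposition~\ref{p:post}}

Let $U\subset\{\KL\le C/n\}$ have positive prior mass. By Jensen's inequality, $\log(\Pi(U)/\int_UL_n\,d\Pi)$ is at most the prior average over $U$ of $(-\log L_n)_+$. The expectation of $(-\log L_n)_+$ is $n\KL+\mathbb E(\log L_n)_+\le C+1$. Hence
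\begin{equation}\label{eq:jensen}
\Pi(U)\Big/\int_UL_n\,d\Pi=O_P(1).
\end{equation}
Also, $\mathbb E\int_{U_n}L_n\,d\Pi=\Pi(U_n)$ for any $U_n$. This proves the second claim in (a).

We next use Theorem~7.1 of \citet{ggv}. Suppose that, for all $t>0$, the Hellinger $t/2$-packing number of $\{t\le d_H\le2t\}$ is at most a nonincreasing function $N(t)$. Then for each $t$ there are tests with type I error at most $N(t)e^{-cnt^2}/(1-e^{-cnt^2})$. Their type II error on $\{d_H>kt\}$ is at most $e^{-cnk^2t^2}$ for every integer $k\ge1$. The constant $c>0$ is universal.

The map $G\mapsto g_G$ is Lipschitz into $L^1$, so $N(t)$ can be taken polynomial in $1/t$. Split one true expert into $K-J+1$ equal copies. On an $\ep$-neighborhood of the resulting point we have $D\lesssim\ep$, so $\Pi(\KL\le C/n)\ge n^{-C}$. The tests with $t=\ep\log n$ and \eqref{eq:jensen} now give the first claim in (a).

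In a non-resonant model, $d_H\asymp D$. By \eqref{eq:env} and the Arzel\`a--Ascoli theorem, the functions $(f_G-f_{G^\star})/t$, with $t$ small and $d_H\le2t$, lie in one compact subset of $L^2(\Psi^{-3/2})$. By \eqref{eq:chi}, $N$ can then be taken constant.

The sets $\{D\le\ep\}$ form a bounded semialgebraic family in $(w,u,b,v)$. The volume of such a family is a polynomial in subanalytic functions of $\ep$ and their logarithms \citep{clr}. By Puiseux expansion, $\cV(\ep)\asymp\ep^a\log^m(1/\ep)$ for some $a,m\ge0$. In particular, $\cV(M\ep)\lesssim M^a\cV(\ep)$ uniformly in $M\ge1$.

Let $\psi_n$ be the tests for $t=M_n\ep$. Their type I error tends to zero, and
\[
\mathbb E\Big[(1-\psi_n)\int_{d_H>M_n\ep}L_n\,d\Pi\Big]\lesssim\cV(\ep)\sum_{k\ge1}(kM_n)^ae^{-ck^2M_n^2}=o(\cV(\ep)).
\]
By \eqref{eq:jensen}, $\cV(\ep)/Z_n=O_P(1)$, and concentration follows. Concentration in turn gives $Z_n=O_P(M_n^a\cV(\ep))$ for every $M_n\to\infty$, so $Z_n=O_P(\cV(\ep))$.

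If the ratio in (b) tends to zero for each fixed $M$, it also does so along some $M_n\to\infty$. Markov's inequality then shows that the $U_n$ are negligible. The last claim follows from \eqref{eq:jensen} applied to $U_n\cap\{D\le M\ep\}$. \qed

\subsection{A lower bound for the prior mass}

Let $d_r=\binom{r+d-1}{r}$ be the number of monomials of degree $r$. For $0<\tau<1$, put
\[
F(\tau)=\ep^{K(d+1)/2}\,\tau^{d(K-1)}\prod_{r\ge0}\min\Big(1,\frac{\ep}{\tau^r}\Big)^{(J-1)d_r}\min\Big(1,\frac{\sqrt\ep}{\tau^r}\Big)^{J(d_r+d_{r+1})}.
\]
Collecting exponents gives
\begin{align}
F(\sqrt\ep)&=\ep^{p^\star+(K-J)(2d+1)/2},\label{eq:F0}\\
F(\tau)&=F(\sqrt\ep)\,(\tau/\sqrt\ep)^{d(K-K_c)}&&\text{for }\ep^{1/2}\le\tau\le\ep^{1/3},\label{eq:F1}\\
F(\tau)&=F(\ep^{1/R})\,(\tau/\ep^{1/R})^{K-K_R}&&\text{for }\ep^{1/R}\le\tau\le\ep^{1/(R+1)},\text{ if }d=1.\label{eq:F2}
\end{align}

\begin{lemma}\label{l:lower}
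Let $R\ge1$. Let $\mathcal A\subset\RR^d$ be a finite set containing $0$, on which no nonzero polynomial of degree at most $R$ vanishes together with its gradient. Suppose that $K\ge J|\mathcal A|$. Then, uniformly in $\ep^{1/R}\le\tau\le\ep^{1/(R+1)}$,
\[
\Pi\big(D\le C\ep,\ \Delta_\alpha\le C\tau\big)\gtrsim F(\tau).
\]
If $|\mathcal A|\ge2$, the bound still holds when we also require $\Delta_\alpha\ge\tau/C$.
\end{lemma}

\begin{proof}
Define a base configuration $(w,a)$ by giving every cell one atom of weight $1$ at each point of $\mathcal A$. In the first cell, split the atom at $0$ into equal parts so that there are $K$ atoms in all. Label one of these parts $1$. Write $u_i=u_1+\tau a_i$, with $a_1=0$. Let $u_1$ range over a small fixed ball around $0$, and let $(w,a)$ range over a small fixed neighborhood of the base. This change of variables contributes the factor $\tau^{d(K-1)}$, and it ensures the bounds on $\Delta_\alpha$.

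Consider the map
\[
(w,a)\longmapsto\Big(\sum_{i\in\cC_j}w_ia_i^\gamma-\sum_{i\in\cC_1}w_ia_i^\gamma\Big)_{j\ge2,\ |\gamma|\le R}.
\]
It vanishes at the base. It is a submersion there, since a linear relation among its differentials in the variables of cell $j$ is a polynomial that vanishes with its gradient on $\mathcal A$. Hence the set on which each coordinate is at most $\ep/\tau^{|\gamma|}$ in absolute value has volume $\gtrsim\prod_{r\le R}(\ep/\tau^r)^{(J-1)d_r}$. Since $\tau^{R+1}\le\ep$, we have $[W_j-W_1]\lesssim\ep$ on this set.

Now fix the gates, and let $(b,v)/\sqrt\ep$ range over the unit ball. Consider the $d_r$ Taylor coefficients of degree $r$ of $e^{-u_1^\top x}V_j$, and the $d_{r+1}$ coefficients of degree $r+1$ of $e^{-u_1^\top x}B_j$. Each equals $\sqrt\ep\,\tau^r$ times a bounded linear form in $(b,v)/\sqrt\ep$. To get $D\lesssim\ep$, it suffices that each such form be at most $\sqrt\ep/\tau^r$ in absolute value.

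For finitely many bounded linear forms $\ell_k$, the subset of the unit ball on which all $|\ell_k|\le t_k$ has volume $\gtrsim\prod_k\min(1,t_k)$. To see this, partition the ball of radius $1/2$ according to the values of $\lfloor\ell_k/t_k\rfloor$, and subtract from the largest class one of its points. Multiplying the three volume factors gives $F(\tau)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:threshold}}\label{app:threshold}

\textbf{Overview.} The bound on $\Delta_\beta+\Delta_\sigma$ follows from Proposition~\ref{p:post}(b). For the rest, we bound the prior mass from above using only moments of order at most two, and compare the result with Lemma~\ref{l:lower}.

\medskip
\textbf{Step 1 -- Reduction to a fixed set.} Fix a partition into nonempty cells, and put $q_j=m_j-1$. Given the weights, let $p_i=w_i/W_j(0)$ for $i\in\cC_j$, and choose measurably an orthogonal matrix with first row $(\sqrt{p_i})_{i\in\cC_j}$. Apply it to the arrays $(\sqrt{p_i}u_i)$, $(\sqrt{p_i}b_i)$ and $(\sqrt{p_i}v_i)$. The first rows of the results are the weighted means $\bar u_j,\bar b_j,\bar v_j$. Write the remaining rows as $\sqrt{C\ep}$ times
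\[
\sU_j,\sB_j\in\RR^{q_j\times d}\qquad\text{and}\qquad\sv_j\in\RR^{q_j}.
\]
The weighted covariances in cell $j$ are then $C\ep\,\sU_j^\top\sU_j$, $C\ep\,\sU_j^\top\sB_j$, and so on.

On $\{D\le\ep\}$, the quantities $W_j(0)-W_1(0)$, $\bar u_j-\bar u_1$, $\bar b_j$ and $\bar v_j$ are $O(\ep)$. These are $p^\star$ scalar constraints. The Hessians of $W_j-W_1$ and $B_j$ at $0$, and the gradient of $V_j$ at $0$, are also $O(\ep)$. For large $C$, the matrices therefore lie in the set $\mathcal R$ on which, for all $j$,
\[
\|\sU_j^\top\sU_j-\sU_1^\top\sU_1\|,\quad\|\sU_j^\top\sB_j+\sB_j^\top\sU_j\|,\quad\|\sU_j^\top\sv_j\|,\quad\|\sB_j\|,\quad\|\sv_j\|\ \le\ 1.
\]
Here matrices carry the operator norm. By \eqref{eq:F0}, for any measurable set $\mathcal S$ of matrices,
\begin{equation}\label{eq:reduce}
\Pi\big(D\le\ep,\ (\sU,\sB,\sv)\in\mathcal S\big)\lesssim F(\sqrt\ep)\,\mathrm{vol}(\mathcal R\cap\mathcal S).
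\end{equation}
Moreover, $\Delta_\alpha\asymp\sqrt\ep\max_j\|\sU_j\|$, $\Delta_\beta\gtrsim\sqrt\ep\max_j\|\sB_j\|$ and $\Delta_\sigma\gtrsim\sqrt\ep\max_j\|\sv_j\|$.

\medskip
\textbf{Step 2 -- Dyadic volumes.} We use two classical Jacobians \citep[Chapters~2 and~3]{muirhead}. Under Lebesgue measure on $\RR^{q\times d}$, the singular values $\nu_1\ge\dots\ge\nu_{\min(q,d)}$ have density proportional to $\prod_k\nu_k^{|q-d|}\prod_{k<l}(\nu_k^2-\nu_l^2)$. For $r\le q$, the Gram matrix $\Gamma$ of $r$ vectors in $\RR^q$ has density proportional to $(\det\Gamma)^{(q-r-1)/2}$.

Consider the part of $\mathcal R$ on which exactly $r$ singular values of $\sU_1$ are at least $2$, and $\nu_k\in[\rho_k,2\rho_k)$ for given powers of two $\rho_1\ge\dots\ge\rho_r\ge2$. For $r=0$ this part is bounded. For $r\ge1$, the first Jacobian shows that $\sU_1$ ranges over a volume $\lesssim\prod_{k\le r}\rho_k^{q_1+d+1-2k}$.

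Fix $\sU_1$, and rotate $\RR^d$ so that $\sU_1^\top\sU_1$ is diagonal with decreasing entries. For $k\le r$, the Gram matrix of the first $k$ columns of any $\sU_j$ lies between $\frac34$ and $\frac54$ times $\mathrm{diag}(\nu_1^2,\dots,\nu_k^2)$. In particular, $q_j\ge r$. Also, the bounded vectors whose inner products with these $k$ columns lie in given intervals of bounded length fill a volume $\lesssim(\rho_1\cdots\rho_k)^{-1}$. This gives the following bounds.
\begin{itemize}
\item For $j\ge2$, the first $r$ columns of $\sU_j$ fill a volume $\lesssim\prod_k\rho_k^{q_j-r-1}$, by the second Jacobian. Each other column is bounded and contributes $\prod_k\rho_k^{-1}$. The total is $\prod_k\rho_k^{q_j-d-1}$.
\item For every $j$, the vector $\sv_j$ contributes $\prod_k\rho_k^{-1}$.
\item Choose the columns of $\sB_j$ in order. Given the earlier ones, the inner products of column $l$ with the first $\min(l,r)$ columns of $\sU_j$ lie in intervals of bounded length. So $\sB_j$ contributes $\prod_k\rho_k^{-(d-k+1)}$.
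\end{itemize}
Since $\sum_jq_j=K-J$, this part of $\mathcal R$ has volume $\lesssim\prod_{k\le r}\rho_k^{e_k}$, where
\begin{align*}
e_k&=K-J+d+1-2k-(J-1)(d+1)-J(d-k+2)\\
&=K-K_c+(J-2)\Big(k-\frac{d+1}2\Big).
\end{align*}
The partial sums are $e_1+\dots+e_k=k\{K-K_c-(J-2)(d-k)/2\}\le k(K-K_c)$. Summation by parts, with $\rho_{r+1}=1$, now gives
\[
\prod_{k\le r}\rho_k^{e_k}=\prod_{k\le r}\Big(\frac{\rho_k}{\rho_{k+1}}\Big)^{e_1+\dots+e_k}\le(\rho_1\cdots\rho_r)^{K-K_c}.
\]
Summing over the dyadic values shows that $\mathrm{vol}(\mathcal R)<\infty$ if $K<K_c$. For $K\ge K_c$ and $T\ge2$, it gives
\begin{equation}\label{eq:volT}
\mathrm{vol}\big(\mathcal R\cap\{\|\sU_1\|\le T\}\big)\lesssim T^{d(K-K_c)}(\log T)^d.
\end{equation}

\textbf{Step 3 -- Comparison.} Let $\ep=n^{-1/2}$. We apply Proposition~\ref{p:post}(b), using \eqref{eq:reduce} with $M\ep$ in place of $\ep$. For fixed $M$, this changes only constants.

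Lemma~\ref{l:lower} with $R=1$ and $\mathcal A=\{0\}$ gives $\cV(\ep)\gtrsim F(\sqrt\ep)$. Suppose that $J<K<K_c$. Then $\mathcal R$ has finite volume, and some $q_j$ is positive. By dominated convergence, the part of $\mathcal R$ on which one of $\max_j\|\sU_j\|$, $\max_j\|\sB_j\|$, $\max_j\|\sv_j\|$ lies outside $[1/M_n,M_n]$ has vanishing volume. With Proposition~\ref{p:geom}(d), this proves (a).

Suppose that $K\ge K_c$. Since $K_c\ge J(d+1)$, Lemma~\ref{l:lower} applies with $R=2$ and with $\mathcal A$ consisting of $0$ and the coordinate vectors. If $K=K_c$, then $F$ is constant in \eqref{eq:F1}. Geometrically spaced values of $\tau$ give $\asymp\log n$ disjoint events, so $\cV(\ep)\gtrsim F(\sqrt\ep)\log n$. By \eqref{eq:volT}, the event $\{D\le M\ep,\ \Delta_\alpha\le\sqrt\ep(\log n)^a\}$ has mass $\lesssim F(\sqrt\ep)(\log\log n)^d$. This proves (b).

If $K>K_c$, then $K-K_c\ge1/2$ and $\cV(\ep)\gtrsim F(\ep^{1/3})$. By \eqref{eq:F1} and \eqref{eq:volT},
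\[
\Pi\big(D\le M\ep,\ \Delta_\alpha\le\ep^{1/3}(\log n)^{-3}\big)\lesssim F(\ep^{1/3})(\log n)^{d-3d(K-K_c)}=o(\cV(\ep)).
\]
This proves (c). The final assertion follows from $\Lb\gtrsim\Delta_\alpha^2$. \qed

\subsection{Proof of Theorem~\ref{thm:stair}}\label{app:stair}

\textbf{Overview.} The gates may form clusters at several different scales. We assign one effective scale $\rho$ to each configuration, and show that all configurations of that scale together have mass $O(F(\rho))$. The tool is the greedy ordering of \citet{leja}.

\medskip
\textbf{Step 1 -- The effective scale.} Suppose that $D\le\ep$. For a polynomial $P$ of degree at most $2K$ with bounded coefficients, each of
\begin{equation}\label{eq:mom}
\sum_{i\in\cC_j}w_iP(u_i)-\sum_{i\in\cC_1}w_iP(u_i),\qquad\sum_{i\in\cC_j}w_ib_iP(u_i),\qquad\sum_{i\in\cC_j}w_iv_iP(u_i)
\end{equation}
is $O(\ep)$. Order the atoms of cell $j$ as $u_{j0},u_{j1},\dots$ so that $u_{jk}$ maximizes $|P_{jk}|$ over the cell, where $P_{jk}(u)=\prod_{l<k}(u-u_{jl})$. Let $s_{jk}$ be this maximum, so that $s_{j0}=1$. For $k\ge m_j$, put $P_{jk}=u^{k-m_j}\prod_{l<m_j}(u-u_{jl})$ and $s_{jk}=0$.

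Every monic $P$ of degree $k$ satisfies $\max_{i\in\cC_j}|P(u_i)|\gtrsim s_{jk}$. Indeed, if $s_{jk}>0$, expand $P$ in the basis $(P_{jl}/s_{jl})_{l\le k}$, where its last coefficient is $s_{jk}$. The values of this basis at $u_{j0},\dots,u_{jk}$ form a triangular matrix with entries in $[-1,1]$ and diagonal entries $\pm1$. Such a matrix has a bounded inverse.

Write $s_k=s_{1k}$. Applying \eqref{eq:mom} to $P_{1k}^2$ and $P_{jk}^2$ gives, for $k\le K$,
\begin{equation}\label{eq:s}
s_{jk}\lesssim\max_{i\in\cC_j}|P_{1k}(u_i)|\lesssim s_k+\sqrt\ep,\qquad s_k\lesssim s_{jk}+\sqrt\ep.
\end{equation}
Let $\ell$ be the first $k$ with $s_k\le C_0\sqrt\ep$, where $C_0\ge1$ is a large constant. Then $\ell\ge1$, and $s_{jk}\asymp s_k$ for $k<\ell$. In particular, $m_j\ge\ell$ for all $j$. Define
\[
\rho=\min\big\{s_1,s_2^{1/2},\dots,s_{\ell-1}^{1/(\ell-1)},\ep^{1/(2\ell)}\big\},\qquad z_k=\frac{s_k}{\max(\rho^k,\sqrt\ep)}\ge1\quad(1\le k<\ell).
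\]
Let $k_0\in\{1,\dots,\ell\}$ be a position at which the minimum is attained. Then $\rho<1$ and $\rho^\ell\le\sqrt\ep\le\rho^{k_0}\le\rho$. By \eqref{eq:s}, every $u_i$, in every cell, lies in
\[
I=\{u:|P_{1k_0}(u)|\le C\rho^{k_0}\}.
\]
For a monic $P$ of degree $k$, the set $\{|P|\le t^k\}$ lies within distance $t$ of the roots. Hence $I$ has length $O(\rho)$. Finally, with the convention $z_1=1$ when $\ell=1$, \eqref{eq:s} gives
\begin{equation}\label{eq:spread}
\Delta_\alpha+\sqrt\ep\asymp\rho z_1.
\end{equation}

\textbf{Step 2 -- The volume of one class.} Fix the partition, the orderings, $\ell$ and $k_0$, for which there are finitely many choices. Fix also $\rho$ and the $z_k$ up to factors of two, rounding down. We claim that this class has mass
\begin{equation}\label{eq:class}
\lesssim F(\rho)\prod_{1\le k<\ell}z_k^{1-2J}.
\end{equation}

\emph{Gates of the first cell.} The weights and $u_{10}$ are bounded. For $1\le k<k_0$ we have $s_k\asymp\rho^kz_k$. Given the earlier points, $u_{1k}$ therefore lies in a set of length $O(\rho z_k)$. The first $k_0$ points determine $I$, and all later points lie in $I$. The volume is $\lesssim\rho^{m_1-1}\prod_kz_k$.

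\emph{Gates of a cell $j\ge2$.} Let $q$ be the number of integers $r\ge0$ with $\rho^r>\ep$, so that $q\le2\ell$. Take as variables the first $q$ entries of $(w_{j0},u_{j0},w_{j1},u_{j1},\dots)$, and hold the others fixed. Consider the map from these variables to the moments $(\sum_{i\in\cC_j}w_iu_i^r)_{r<q}$.

To compute its Jacobian at a point, replace $u^r$ by the monic polynomial $P_{j,\lfloor r/2\rfloor}P_{j,\lceil r/2\rceil}$, with its coefficients frozen at that point. This leaves the determinant unchanged and makes the matrix triangular. The $r$th diagonal entry is $\asymp s_{\lfloor r/2\rfloor}^2\gtrsim\rho^{2\lfloor r/2\rfloor}$. So the Jacobian is $\gtrsim\rho^{-\lfloor q/2\rfloor}\prod_{r<q}\rho^r$.

By \eqref{eq:mom}, the moments lie in a cube of side $O(\ep)$ determined by the first cell. By B\'ezout's theorem, each value has a bounded number of preimages with nonzero Jacobian. The area formula bounds the volume of the $q$ variables by $C\rho^{\lfloor q/2\rfloor}\prod_{r<q}\ep/\rho^r$. The other $m_j-\lfloor q/2\rfloor$ locations lie in $I$, and the other weights are bounded. The cell thus contributes
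\[
\lesssim\rho^{m_j}\prod_{r\ge0}\min(1,\ep/\rho^r).
\]

\emph{Experts.} All $b_i$ are $O(\sqrt\ep)$. For $k<\ell$, apply \eqref{eq:mom} with $P=P_{jk}$, which vanishes at the earlier atoms of the cell. Given the later coordinates, this confines $b_{jk}$ to an interval of length $O(\ep/s_k)$. The $b$-coordinates of cell $j$ therefore fill a volume
\[
\lesssim\ep^{m_j/2}\prod_{0\le k<\ell}\frac{\sqrt\ep}{s_k}\asymp\ep^{m_j/2}\prod_{k\ge0}\min(1,\sqrt\ep/\rho^k)\prod_{1\le k<\ell}z_k^{-1}.
\]
The same bound holds for the $v$-coordinates. Multiplying all the contributions proves \eqref{eq:class}.

\medskip
\textbf{Step 3 -- Summation.} For any $R'\ge1$, the set $\mathcal A=\{0,1,\dots,\lfloor R'/2\rfloor\}$ satisfies the polynomial condition of Lemma~\ref{l:lower} in degree $R'$, and $J|\mathcal A|\le K_{R'}$. So the lemma applies in degree $R'$ whenever $K\ge K_{R'}$. Put $\ep=n^{-1/2}$ and $\rho_*=\ep^{1/R}$. As before, replacing $\ep$ by $M\ep$ changes only constants.

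Suppose that $K_{R-1}<K<K_R$. Lemma~\ref{l:lower} in degree $R-1$ gives $\cV(\ep)\gtrsim F(\rho_*)$. By \eqref{eq:F2},
\[
F(\rho)\lesssim F(\rho_*)\min(\rho/\rho_*,\rho_*/\rho).
\]
Hence the dyadic sum of \eqref{eq:class} is $O(F(\rho_*))$. The terms with $\rho z_1/\rho_*\notin[1/M_n,M_n]$ contribute $o(F(\rho_*))$. By \eqref{eq:spread} and Proposition~\ref{p:post}(b), $\Delta_\alpha+\sqrt\ep$ has exact order $\rho_*$. For $R\ge3$ we have $\sqrt\ep=o(\rho_*)$, so (a) follows, using Proposition~\ref{p:geom}(d) for $\Lb$. The case $R=2$ is Theorem~\ref{thm:threshold}(a).

Suppose that $K=K_R$. Then $F$ is constant on $[\ep^{1/R},\ep^{1/(R+1)}]$, and it decays geometrically over dyadic scales outside this interval. Lemma~\ref{l:lower} in degree $R$ and \eqref{eq:class} give $\cV(\ep)\asymp F(\rho_*)\log n$. The classes in which $\Delta_\alpha$ can lie outside the interval contribute at most $CF(\rho_*)\sum_{z_1}(1+\log z_1)z_1^{1-2J}=O(F(\rho_*))$. Each range $[n^{-b},n^{-a}]$ in (b) contains $\asymp\log n$ disjoint events from Lemma~\ref{l:lower}. Proposition~\ref{p:post}(b) now gives both claims in (b). \qed

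\subsection{Proof of Theorem~\ref{thm:sigmoid}}\label{app:sigmoid}

\textbf{Overview.} We construct well-fitting parameters in which all but a fixed number of experts move freely on a scale close to $n^{-1/8}$. The remaining atoms sit on a grid, and their weights correct the error. The cost of the grid does not depend on $K$, so the free atoms decide the comparison when $K$ is large.

Let $\ep=n^{-1/2}$ and $L=\lceil2/\eta\rceil$. Put $\tau=\ep^{1/L}$ and $\vartheta=c\,\tau\ep^{1/4}$, where $c>0$ is a small constant. An atom of the first cell has \emph{type} $k\in\{-2,\dots,2\}$ and \emph{position} $(a,\xi,\zeta)\in\RR^d\times\RR^d\times\RR$ if
\[
u=k\beta_1^\star+\tau a,\qquad b=\vartheta\xi,\qquad v=\sqrt\ep\,\zeta.
\]

\textbf{Step 1 -- Density decomposition.} Write $z=x^\top\beta_1^\star$, and evaluate $\varphi',\varphi''$ and $h$ at $z$. Let $E(t)=\sum_{r<L}t^r/r!$. Note that $\tau^L$, $\vartheta^4$ and $\vartheta^2\sqrt\ep$ are all $O(\ep)$. For bounded positions, Taylor expansion therefore gives
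\begin{equation}\label{eq:atom}
e^{u^\top x}\,\cN\big(y\mid\varphi(z+b^\top x),\sigma_1^{\star2}+v\big)=e^{kz}E(\tau a^\top x)P(\xi,\zeta)+O(\ep\Psi),
\end{equation}
where
\[
P=\cN_1+\vartheta\varphi'\,(\xi^\top x)\,\cN_1^{(1)}+\tfrac12\sqrt\ep\,\zeta\,\cN_1^{(2)}+\tfrac12\vartheta^2(\xi^\top x)^2\big(\varphi''\cN_1^{(1)}+\varphi'^2\cN_1^{(2)}\big)+P_3.
\]
Here $P_3$ is a linear combination of the monomials $\xi_l\zeta$ and the cubic monomials in $\xi$.

\medskip
\textbf{Step 2 -- The cancellation.} Let $\mathcal G=\{-L,\dots,L\}^{2d+1}$. Let $\mathcal P$ be the space of polynomials in $(a,\xi,\zeta)$ of degree at most $2L$ in each variable. By interpolation, every linear functional on $\mathcal P$ is represented by unique real weights on $\mathcal G$. Let $\mu$ be the functional with all weights equal to $1$. Put $m(t)=\sum_{(a,\xi,\zeta)\in\mathcal G}e^{a^\top t}$ and $\chi=L(L+1)/3$. Then
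\[
\mu(a^\gamma)=\partial^\gamma m(0),\qquad\mu(a^\gamma\xi_l\xi_{l'})=\chi\,\mathbf 1\{l=l'\}\,\partial^\gamma m(0),
\]
and $\mu$ vanishes on monomials of odd total degree in $\xi$ or of odd degree in $\zeta$.

Define functionals $\Lambda_k$ on $\mathcal P$ by
\[
\Lambda_k(a^\gamma\xi_l)=\frac{kh_k\chi\vartheta}{4\tau}\,\partial^\gamma(t_l\,m)(0),\qquad\Lambda_k(a^\gamma\zeta)=-\mathbf 1\{k=0\}\,\frac{\chi\vartheta^2}{\sqrt\ep\,\tau^2}\,\partial^\gamma(\|t\|^2m)(0),
\]
and by $\Lambda_k=h_k\mu$ on all other monomials. Since $\vartheta/\tau=c\ep^{1/4}$, we have $\Lambda_k=h_k\mu+O(c)$.

The functional $\Lambda_k$ annihilates $E(\tau a^\top x)P_3$. On the other terms it produces Taylor polynomials of degree $L-1$ of $m$, $t_lm$ and $\|t\|^2m$, evaluated at $t=\tau x$. Hence, up to $O(\ep\Psi)$,
\begin{align*}
\sum_ke^{kz}\Lambda_k\big(E(\tau a^\top x)P\big)=m(\tau x)\Big\{h\,\cN_1&+\tfrac14\chi\vartheta^2\|x\|^2\,(h'\varphi'+2h\varphi'')\,\cN_1^{(1)}\\
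&+\tfrac12\chi\vartheta^2\|x\|^2\,(h\varphi'^2-1)\,\cN_1^{(2)}\Big\}.
\end{align*}
By \eqref{eq:h}, $h\varphi'^2=1$. Differentiating this identity gives $h'\varphi'+2h\varphi''=0$. Therefore
\begin{equation}\label{eq:cancel}
\sum_ke^{kz}\Lambda_k\big(E(\tau a^\top x)P\big)=h(z)\,m(\tau x)\,\cN_1+O(\ep\Psi).
\end{equation}

\textbf{Step 3 -- Realization by positive weights.} Suppose that $K':=K-5J|\mathcal G|\ge1$. Put $K'$ \emph{free} atoms of type $0$ in the first cell, with arbitrary positions in $[-c,c]^{2d+1}$ and arbitrary weights in $[1/(2K'),1/K']$. Their total weight $\bar w$ lies in $[1/2,1]$. The functional that they define on $\mathcal P$ is within $O(c)$ of $\bar w$ times evaluation at $0$.

Add to the first cell one atom of each type at each point of $\mathcal G$. Choose their weights so that the atoms of type $k$, including the free ones, together represent $\Lambda_k$. These weights depend continuously on the free atoms. They equal $h_k+O(c)$, except that the weight of type $0$ at the origin is $6-\bar w+O(c)$. For small $c$, they all lie in $[1/2,7]$.

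In each other cell, for every $k$ and every $(a,\xi,\zeta)\in\mathcal G$, put an atom with $w=h_k$, $u=k\beta_1^\star+\tau a$ and $b=v=0$. These cells have $W_j=h(z)m(\tau x)$ exactly. By \eqref{eq:num}, \eqref{eq:atom} and \eqref{eq:cancel},
\[
\bar Wf_G=h(z)\,m(\tau x)\,f_{G^\star}+O(\ep\Psi).
\]
Integrating over $y$ gives $\bar W=h(z)m(\tau x)+O(\ep)$. Hence $|f_G-f_{G^\star}|\lesssim\ep\Psi$.

This bound persists if each of the $2d+2$ coordinates of each of the $5J|\mathcal G|$ grid atoms moves by at most $\ep$. For small $\ep$, all the resulting parameters lie in $\Theta^K$, by Assumption~\ref{a:prior} and the hypothesis on $\Omega_1$. Each free atom ranges over a volume $\asymp\tau^d\vartheta^d\sqrt\ep\asymp\ep^{d/4+1/2+2d/L}$, and $2/L\le\eta$. By \eqref{eq:chi} and Fubini's theorem,
\begin{equation}\label{eq:big}
\Pi(\KL\le C\ep^2)\gtrsim\ep^{K(d/4+1/2+d\eta)+10(d+1)J|\mathcal G|}.
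\end{equation}

\textbf{Step 4 -- Comparison.} The posterior concentrates on $T_n=\{d_H\le\ep\log n\}$. On $T_n$, Proposition~\ref{p:geom}(c) gives $\Delta_\sigma\lesssim(\ep\log n)^{1/2}$, and it gives $\Delta_\beta\le n^{-1/8}\log n$ for large $n$. Since $n^{-1/8-\eta}=\ep^{1/4+2\eta}$, the set $U_n=T_n\cap\{\Delta_\beta\le n^{-1/8-\eta}\}$ satisfies
\[
\Pi(U_n)\lesssim\ep^{K(d/4+1/2+2d\eta)}(\log n)^{K/2}.
\]
This is of smaller order than \eqref{eq:big} as soon as $K>C(d,\eta)J$, where
\[
C(d,\eta)=\frac{10(d+1)(2L+1)^{2d+1}}{d\eta}.
\]
The same condition ensures $K'\ge1$. By Proposition~\ref{p:post}(a), the sets $U_n$ are negligible.

Finally, let $s<s^\star=4\min_j\|\beta_j^\star\|$. On $T_n\cap\{\Delta_\alpha\le s\}$, Proposition~\ref{p:geom}(b) gives $\Delta_\beta\lesssim(\ep\log n)^{1/2}$. Since $\eta<1/8$, this set is eventually contained in $U_n$, so it is negligible too. The claim about $\Lb$ follows from Proposition~\ref{p:geom}(d). \qed

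\subsection{Proof of Corollary~\ref{cor}}

Proposition~\ref{p:post}(b) gives $Z_n\asymp_P\cV(\ep)$ with $\ep=n^{-1/2}$. For $J\le K<K_c$, Lemma~\ref{l:lower} and \eqref{eq:reduce} give $\cV(\ep)\asymp F(\sqrt\ep)$, which is evaluated in \eqref{eq:F0}. For $d=1$, Step~3 of Appendix~\ref{app:stair} gives $\cV(\ep)\asymp F(\ep^{1/R})(\log n)^{\mathbf 1\{K=K_R\}}$. The identities
\[
\sum_{r\ge0}\Big(1-\frac rR\Big)_+=\frac{R+1}2,\qquad\sum_{r\ge0}\Big(\frac12-\frac rR\Big)_+=\frac{\lfloor(R+1)^2/4\rfloor}{2R}
\]
show that $F(\ep^{1/R})=\ep^{2\lambda}$. \qed

\end{document}
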